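# Clustering Motion in High Dimensions

Claude

*Autonomous unpublished manuscript*

*"Upward, not Northward."*

Flatland, *Edwin A. Abbott*

**Abstract.** A static clustering of moving points is a single partition that must compete, at all times, with the optimal $k$-center radius. For polynomial motion of degree $\mu$ in fixed dimension, Har-Peled showed that $O(k^{\mu+1})$ clusters give any fixed competitive ratio. We determine the number needed for ratios close to $1$ in Euclidean space of unrestricted dimension. For fixed $\mu\ge1$ and a fixed ratio $1<c<\sqrt{1+1/\mu}$, it is $\Theta(k^{2\mu+1})$. The lower bound holds in dimension $O(\log k)$, and the upper bound uses Brouwer's fixed point theorem. For ratio exactly $1$ and $k\geq 2$, no bound in terms of $k$ and $\mu$ exists.

We also consider static clusters that can be merged, at every time, into a $(1+\varepsilon)$-approximate $k$-clustering. For fixed $\mu\geq1$, $\varepsilon\le 1/5$ and $k\ge\varepsilon^{-3}$, the worst-case number of such clusters in unrestricted dimension is $k^{\Theta(1/\varepsilon^2)}$.

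## 1. Introduction

The $k$-center problem asks for the smallest radius at which $k$ balls can cover a given point set. When the points move, one can update the solution as it deteriorates; see [GGH+] and [FM] for kinetic data structures of this kind. Alternatively, one can use more than $k$ clusters and never change them. This paper is about how many clusters the second approach needs.

**Static Clustering.** Let $P$ be a finite set of points moving in $\mathbb{R}^d$, with coordinates that are polynomials of degree at most $\mu$ in time. A partition of $P$ has *ratio* $c$ if, at every time, each part fits in a ball of $c$ times the optimal $k$-center radius. Har-Peled [H] introduced this notion and proved three facts about it.

- There is a partition of ratio $2^{\mu+1}-1$ with $k^{\mu+1}$ parts [H, Lemma 3.7].
- There is a partition of ratio $\varepsilon$ with $O((k/\varepsilon^d)^{\mu+1})$ parts, for fixed $d$ and $\mu$ [H, Theorem 5.1].
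- In the worst case, any finite ratio requires $k^{\mu+1}$ parts.

As far as we know, these are still the best published bounds.

**The Role of the Dimension.** The first bound is independent of $d$, but its ratio is $3$ already for linear motion. The second is accurate but exponential in $d$. For stationary points such a dependence can sometimes be removed at the cost of a factor $1+\varepsilon$ [BHI], and it can be reduced at the cost of a larger factor [JKS]. One may therefore hope that $O(k^{\mu+1})$ static clusters give ratio $1+\varepsilon$ in every dimension.

**Our Results.** Let $M_\mu(k,c)$ be the least number of clusters that suffices for ratio $c$, for all such sets $P$ in Euclidean spaces of all dimensions. We prove that, for fixed $\mu\ge 1$ and fixed $1<c<\sqrt{1+1/\mu}$,
$$M_\mu(k,c)=\Theta(k^{2\mu+1}).$$
For example, linear motion needs $\Theta(k^3)$ clusters for every ratio strictly between $1$ and $\sqrt2$, compared with $\Theta(k^2)$ in fixed dimension.

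Section 2 gives the lower bound, in dimension $O(\log k)$. It follows that in this range of ratios, the exponent $\mu+1$ can only be kept by paying a factor exponential in $d$. We also show that $M_\mu(k,1+\varepsilon)\ge\lfloor\varepsilon^{-1/3}\rfloor$ for $k\ge2$, so ratio $1$ is impossible.

Section 3 gives the upper bound $(2\mu/\varepsilon)^{O(\mu^2)}k^{2\mu+1}$ for ratio $1+\varepsilon$, where $0<\varepsilon\le1$. A squared distance is a polynomial with $2\mu+1$ coefficients. A fixed point argument turns this into a choice of $2\mu+1$ times for each point, whose optimal centers determine its static cluster up to a bounded number of options. For $k$-means, the same argument gives $k^{2\mu+1}$ clusters with no loss in cost.

The fine clusters of [H] have a further use: they can be merged at any time into a nearly optimal $k$-clustering. Section 4 shows that this property is far more expensive in high dimensions. For fixed $\mu\geq 1$, $\varepsilon\le1/5$ and $k\ge\varepsilon^{-3}$, accuracy $1+\varepsilon$ takes $k^{\Theta(1/\varepsilon^2)}$ clusters.

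Section 5 shows that the main theorem depends on the Euclidean norm. Over arbitrary norms, ratio $1+\varepsilon$ takes $k^{\Theta(1/\sqrt\varepsilon)}$ clusters, for fixed $\mu\geq1$ and $\varepsilon\le1/2$.

All our upper bounds are existence statements, and we make no claims about running time. Section 6 lists some open questions.

## 2. Lower Bounds for Static Clustering

Throughout, $\mu\ge1$, $k\ge2$ and $D=\mu+1$. A *trajectory* is a polynomial map $\mathbb{R}\to\mathbb{R}^d$ of degree at most $\mu$, and $P$ is a finite set of trajectories. For $U\subseteq P$, let $U[t]=\{p(t):p\in U\}$. We write $\mathrm r(X)$ for the radius of the smallest ball containing $X$, and $r_{\rm opt}(t)$ for the smallest radius at which $k$ balls cover $P[t]$. Centers may lie anywhere. The norm is Euclidean unless stated otherwise.

**Definition 2.1** [H]. A *$(c,m,k)$-static clustering* is a partition of $P$ into at most $m$ sets $U$, each satisfying $\mathrm r(U[t])\le c\,r_{\rm opt}(t)$ for all $t\in\mathbb{R}$.

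It is convenient to describe examples in *angular time* $\theta\in(-\pi/2,\pi/2)$. Suppose all coordinates of all points are homogeneous polynomials of the same degree $\nu\le\mu$ in $(\cos\theta,\sin\theta)$. Dividing by $\cos^\nu\theta$ gives trajectories in $t=\tan\theta$. This rescales the whole configuration at each time, so it preserves ratios of radii.

The *$m$-grid* consists of the angles $\theta_j=\pi(2j-m-1)/(2m)$, for $j=1,\dots,m$, which are spaced $\pi/m$ apart. We use the normalized Dirichlet kernel
$$\kappa(\theta)=\frac1D\sum_{l=0}^{\mu}e^{\mathrm i(\mu-2l)\theta}=\frac{\sin D\theta}{D\sin\theta},\qquad \kappa(0)=1 .$$
Since $e^{\mathrm i(\mu-2l)\theta}=(e^{\mathrm i\theta})^{\mu-l}(e^{-\mathrm i\theta})^l$, every translate of $\kappa$ is a real homogeneous polynomial of degree $\mu$ in $(\cos\theta,\sin\theta)$.

**Lemma 2.2.** *On the $m$-grid with $m\ge D$, we have $\sum_{i\ne j}\kappa(\theta_j-\theta_i)^2=m/D-1$ for every $j$.*

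*Proof.* As $\kappa$ is real, $\kappa(\theta)^2=D^{-2}\sum_{l,l'}e^{2\mathrm i(l-l')\theta}$. Sum this over the $m$ angles $\theta_j-\theta_i$. The terms with $l\neq l'$ sum to zero, because $0<|l-l'|<m$. The total is therefore $m/D$, of which $i=j$ contributes $1$. □

In the lower bound of [H], a point carries $\mu+1$ independent labels, each of which gives its position at one time. Interpolation leaves no room for more labels of this kind. We place the labels in orthogonal subspaces instead, and ask only that each label outweigh all the others at its own time.

**Theorem 2.3.** *Let $1\le c<\sqrt{1+1/\mu}$ and $\beta=1-c^2\mu/(\mu+1)$. There is a set $P$ in dimension $O(\mu\beta^{-2}\log k)$ for which every static clustering of ratio $c$ has at least $(\beta k/2)^{2\mu+1}$ clusters.*

*Proof.* Choose unit vectors $w_1,\dots,w_k$ with pairwise inner products at most $\beta/2$. By Hoeffding's inequality, normalized random sign vectors in dimension $O(\beta^{-2}\log k)$ have this property with positive probability. Take the $m$-grid with $m=2\mu+1$. For each $x\in\{1,\dots,k\}^m$, define a point with $m$ blocks of coordinates:
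$$p_x(\theta)=\bigl(\kappa(\theta-\theta_1)w_{x_1},\ \dots,\ \kappa(\theta-\theta_m)w_{x_m}\bigr).\tag{1}$$

At time $\theta_j$, use the $k$ centers that have one of $w_1,\dots,w_k$ in block $j$ and zero elsewhere. By Lemma 2.2, $r_{\rm opt}^2\le m/D-1=\mu/(\mu+1)$. So every static cluster has squared radius at most $1-\beta$ at this time.

Suppose the label $x_j$ takes $L$ distinct values in a cluster. The projection of the cluster to block $j$ then consists of $L$ of the vectors $w_a$. Their mean $\bar w$ satisfies $\|\bar w\|^2\le 1/L+\beta/2$, and their mean squared distance from any point is at least $1-\|\bar w\|^2$. Hence $1-1/L-\beta/2\le1-\beta$, that is, $L\le2/\beta$.

This holds for every $j$, so a cluster contains at most $(2/\beta)^m$ of the $k^m$ points. □

**Remark 2.4.** Fix $\mu$ and $c$ as in Theorem 2.3. In dimension $d$ the theorem applies with $k=2^{\Omega(d)}$. Thus any upper bound $C(d)\,k^{a}$ with a fixed exponent $a<2\mu+1$ must have $C(d)=2^{\Omega(d)}$.

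The number of clusters must also grow as the ratio approaches $1$.

**Theorem 2.5.** *For $0<\varepsilon<1$, we have $M_\mu(k,1+\varepsilon)\ge\lfloor\varepsilon^{-1/3}\rfloor$. In particular, $M_\mu(k,1)=\infty$.*

*Proof.* Let $n=\lfloor\varepsilon^{-1/3}\rfloor$, which we may assume is at least $2$, and let $\alpha=2/n$. Take the $n$-grid. For $1\le j\le n$ and $1\le l\le n^4$, define a linearly moving point of *type* $j$ by
$$p_{j,l}(\theta)=\bigl((1+\alpha)\sin(\theta-\theta_j),\ \cos(\theta-\theta_j)\,e_l\bigr),$$
where the $e_l$ are orthonormal.

Let $\theta$ be the midpoint of two consecutive grid angles, and put $s_j=|\sin(\theta-\theta_j)|$. Then $1/n\le s_j\le 1$, which gives $|(1+\alpha)s_j-\alpha|\le s_j$. Every point is therefore within distance $1$ of one of the two centers $(\pm\alpha,0)$, and $r_{\rm opt}\le1$.

Suppose there are fewer than $n$ clusters. For each type, some cluster contains at least $n^3$ of its points. One cluster $U$ must do so for two types. At a midpoint between their grid angles, the first coordinates of these two types have opposite signs. Hence, for any center $z$, one of the two types, say $j$, differs from $z$ by at least $(1+\alpha)s_j$ in the first coordinate. The mean squared distance from $z$ to the points of type $j$ in $U$ is at least
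$$(1+\alpha)^2s_j^2+(1-s_j^2)(1-n^{-3})\ \ge\ 1+2\alpha s_j^2-n^{-3}\ \ge\ 1+3n^{-3}\ >\ (1+\varepsilon)^2 .$$
So the ratio exceeds $1+\varepsilon$. □

## 3. A Matching Upper Bound

For each time $t$, fix an optimal set $C_t$ of at most $k$ centers, and let $\xi_t(p)\in C_t$ be a center nearest to $p(t)$. To avoid dividing by zero, we work with
$$\rho(t)=r_{\rm opt}(t)+\eta(1+t^2)^{\mu/2},\qquad \eta>0 .$$
It suffices to prove each upper bound with $\rho$ in place of $r_{\rm opt}$. Indeed, our bounds do not depend on $\eta$, and $P$ has finitely many partitions, so one partition works for a sequence $\eta\to0$.

For $F\subseteq\mathbb{R}$ and a scalar or vector polynomial $g$ of degree at most $\mu$, put
$$\|g\|_F=\sup_{t\in F}\|g(t)\|/\rho(t),$$
with $\|g\|_\emptyset=0$. Let $W$ be the $D$-dimensional space of real polynomials of degree at most $\mu$. By John's theorem [J], $W$ has an inner product whose norm satisfies
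$$\|g\|_{\mathbb R}\le\|g\|\le\sqrt D\,\|g\|_{\mathbb R}.$$
Define $v(t)\in W$ by $\langle g,v(t)\rangle=g(t)$ for all $g\in W$. Then $v$ is a polynomial curve of degree at most $\mu$, and $0<\|v(t)\|\le\rho(t)$.

We first reduce to finitely many times. Such sets are known as norming sets or polynomial meshes [EZ], [CL], and we need one for the arbitrary weight $\rho$. The proof follows the idea of Dudley's approximation of convex bodies [D], with Milnor's integral-geometric estimate of total curvature [M].

**Lemma 3.1.** *For $0<\delta\le1$, there is a set $T$ of $O(\mu^{5/4}/\sqrt\delta)$ times such that, for every trajectory $g$, every nonempty $U\subseteq P$ and every $t$,*
$$\|g\|_{\mathbb R}\le(1+\delta)\|g\|_T,\qquad \frac{\mathrm r(U[t])}{\rho(t)}\le(1+\delta)\max_{\tau\in T}\frac{\mathrm r(U[\tau])}{\rho(\tau)} .$$
*This holds for any norm on $\mathbb{R}^d$.*

*Proof.* Let $\beta=\delta/(1+\delta)$ and $\beta'=\beta/(8\sqrt D)$. Start with $T=\emptyset$, and repeat the following step while some $g\in W$ has $\|g\|_{\mathbb R}=1$ and $\|g\|_T<1-\beta$. After changing the sign of $g$ if needed, choose $t$ with $g(t)\ge(1-\beta')\rho(t)$. Add $t$ to $T$, and record the pair $(g,t)$.

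Put $\gamma=v/\|v\|$ and $h=\rho/\|v\|\ge1$. A recorded pair satisfies $(1-\beta')h(t)\le\langle g,\gamma(t)\rangle\le\sqrt D$, so $h(t)\le2\sqrt D$. If $(g,t)$ was recorded before $(g',t')$, then
$$\begin{aligned}\langle g-g',\gamma(t)-\gamma(t')\rangle&=h(t)\frac{g(t)-g'(t)}{\rho(t)}+h(t')\frac{g'(t')-g(t')}{\rho(t')}\\&\ge(\beta-\beta')-2\sqrt D\beta'\ \ge\ \beta/2 .\end{aligned}\tag{2}$$

Suppose $N\ge2$ pairs $(g_i,t_i)$ have been recorded, and renumber them so that $t_1<\dots<t_N$. Write $\gamma(t_{i+1})-\gamma(t_i)=\ell_ie_i$, with $\ell_i>0$ and $\|e_i\|=1$. We claim that
$$\sum_i\ell_i\le\pi\mu,\qquad\sum_i\|e_{i+1}-e_i\|\le3\pi\mu .$$
Let $a\in W$ be a uniformly random unit vector. Its inner products with two unit vectors $x,y$ have opposite signs with probability $\angle(x,y)/\pi\ge\|x-y\|/\pi$. The function $\langle a,\gamma(t)\rangle=a(t)/\|v(t)\|$ changes sign at most $\mu$ times. Its derivative is a polynomial of degree less than $3\mu$ divided by $\|v(t)\|^3$. By the mean value theorem, the sequence $\langle a,e_i\rangle$ thus changes sign at most $3\mu$ times. Taking expectations proves the claim.

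By (2) and summation by parts,
$$\frac\beta2\sum_i\frac1{\ell_i}\le\sum_i\langle g_{i+1}-g_i,e_i\rangle\le\sqrt D\,(2+3\pi\mu).$$
Hence $(N-1)^2\le(\sum\ell_i)(\sum1/\ell_i)=O(\mu^{5/2}/\delta)$, and the process stops with a set $T$ of the stated size.

At that point $\|g\|_{\mathbb R}\le(1+\delta)\|g\|_T$ for all $g\in W$. By the Hahn–Banach theorem, for each $t$ there are reals $a_\tau$ such that
$$g(t)=\sum_{\tau\in T}a_\tau g(\tau)\quad\text{for all }g\in W,\qquad\sum_{\tau\in T}|a_\tau|\rho(\tau)\le(1+\delta)\rho(t).$$
The identity applies to each coordinate of a trajectory, which gives the first inequality. For the second, use the center $\sum a_\tau z_\tau$, where $z_\tau$ is the center of a smallest ball containing $U[\tau]$. □

The common refinement of the optimal clusterings at the times of $T$ already has ratio $1+\delta$. However, it may have $k^{|T|}$ clusters. The next lemma removes $\delta$ from the exponent. Its proof uses the standard derivation of complementarity from Brouwer's theorem [HS], and is in the spirit of Scarf's theorem [S]. (See [CDO] for a different use of that theorem in clustering.)

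**Lemma 3.2.** *Let $T$ be a finite set, let $b\in\mathbb{R}^T$, and let $L\subseteq\mathbb{R}^T$ be a linear subspace of dimension at most $N$. Suppose that each $F\subseteq T$ is assigned a function $q_F\in L$, such that*

(i) *$q_{F'}\le q_F$ whenever $F\subseteq F'$, and*

(ii) *$q_F(\tau)\le b(\tau)$ whenever $\tau\in F$.*

*Then there is a set $F$ with $|F|\le N$ such that $q_F\le b$ on all of $T$.*

*Proof.* The vectors that agree with some member of $L$ in at least $N+1$ coordinates lie in a finite union of proper subspaces. Choose $b'$ outside this union, with $b'>b$ in every coordinate.

For $\lambda\in[0,1]^T$, let $R$ be the random set containing each $\tau$ independently with probability $\lambda_\tau$. Put $q_\lambda=\mathbf E[q_R]\in L$. The map
$$\lambda_\tau\ \mapsto\ \min\bigl\{1,\max\{0,\ \lambda_\tau+q_\lambda(\tau)-b'(\tau)\}\bigr\}\qquad(\tau\in T)$$
is continuous from the cube to itself, so it has a fixed point $\lambda$.

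No coordinate $\lambda_\tau$ equals $1$, since then (ii) would give $q_\lambda(\tau)<b'(\tau)$, and the map would decrease that coordinate. If $0<\lambda_\tau<1$, then $q_\lambda(\tau)=b'(\tau)$. If $\lambda_\tau=0$, then $q_\lambda(\tau)\le b'(\tau)$.

By the choice of $b'$, the support $F$ of $\lambda$ has at most $N$ elements. Since $R\subseteq F$ with probability one, (i) gives $q_F\le q_\lambda\le b'$. Finally, $b'$ can be taken arbitrarily close to $b$, and there are finitely many sets $F$. □

The lemma is easiest to apply to $k$-means. There, the cost of a partition is the sum of the squared distances from the points to the centroids of their parts.

**Corollary 3.3.** *Fix an optimal $k$-means partition of $P[t]$ for each $t$. Some common refinement of at most $2\mu+1$ of these partitions costs, at every time, no more than the optimal $k$-means partition at that time. It has at most $k^{2\mu+1}$ parts.*

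*Proof.* There are finitely many distinct refinements of this kind. Suppose each fails at some time, and collect one such time for each into a set $T$. Let $q_F(t)$ be the cost at time $t$ of the common refinement of the partitions indexed by $F\subseteq T$. This is a polynomial of degree at most $2\mu$, and refining a partition cannot increase its cost. Lemma 3.2, with $N=2\mu+1$ and $b$ the optimal cost, gives a refinement that fails nowhere on $T$, a contradiction. □

The radius of a cluster is not polynomial in $t$, nor is its square. For $k$-center we therefore apply Lemma 3.2 to each point separately. We ask that the chosen centers span a subspace that stays near the point. We also ask that the chosen times confine the point to a bounded region.

**Lemma 3.4.** *Let $\delta$ and $T$ be as in Lemma 3.1, and let $B=2\sqrt{(2\mu+1)/\delta}$. For each $p\in P$ there is a set $F\subseteq T$ with $|F|\le2\mu+1$ such that, with $A_F=\operatorname{span}\{\xi_\tau(p):\tau\in F\}$,*

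(a) *$\operatorname{dist}(p(\tau),A_F)^2\le(1+\delta)\rho(\tau)^2$ for all $\tau\in T$, and*

(b) *$\|g\|_T\le B\|g\|_F$ for every trajectory $g$.*

*Proof.* For $F\subseteq T$, define a quadratic form on $W$ by
$$Q_F(g)=\sum_{\tau\in F}\frac{g(\tau)^2}{\rho(\tau)^2}+\frac{\delta}{4|T|}\sum_{\tau\in T}\frac{g(\tau)^2}{\rho(\tau)^2}.$$
It is positive definite by Lemma 3.1. Let $K_F(t)=\max\{g(t)^2:Q_F(g)\le1\}$, the reciprocal of the Christoffel function of $Q_F$. This is the sum of the squares of a $Q_F$-orthonormal basis of $W$, so it is a polynomial of degree at most $2\mu$. It cannot increase when $F$ grows, and it is at most $\rho^2$ on $F$.

The function $\operatorname{dist}(p(t),A_F)^2$ has the same three properties. We can thus apply Lemma 3.2 with
$$q_F(t)=\operatorname{dist}(p(t),A_F)^2+\delta K_F(t),\qquad b=(1+\delta)\rho^2,\qquad N=2\mu+1 .$$
The resulting set $F$ satisfies (a), and $K_F\le(2/\delta)\rho^2$ on $T$. For $g\in W$ we have $g(t)^2\le K_F(t)Q_F(g)$, and so
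$$\|g\|_T^2\le\frac2\delta Q_F(g)\le\frac{2|F|}\delta\|g\|_F^2+\frac12\|g\|_T^2 .$$
This is (b) for scalar polynomials. The vector case follows by taking inner products with unit vectors. □

**Theorem 3.5.** *For $0<\varepsilon\le1$, every $P$ in Euclidean space of any dimension has a $(1+\varepsilon,m,k)$-static clustering with $m\le(2\mu/\varepsilon)^{O(\mu^2)}k^{2\mu+1}$.*

*Proof.* Let $\delta=\varepsilon/4$, and choose a set $F$ for each point by Lemma 3.4. Put two points in the same *class* if they have the same $F$ and the same centers $\xi_\tau$ for all $\tau\in F$. There are at most $(|T|+1)^{2\mu+1}k^{2\mu+1}$ classes.

Fix a class. Its points share a subspace $A=A_F$ of dimension at most $2\mu+1$. Let $\bar p$ be the orthogonal projection of the trajectory $p$ to $A$. Any two points of the class have $\|p-p'\|_F\le2$, so (b) gives $\|\bar p-\bar p'\|_T\le2B$.

Under $\|\cdot\|_T$, the trajectories in $A$ form a normed space of dimension at most $D(2\mu+1)$. By the usual volume bound, a ball of radius $2B$ in this space is covered by at most
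$$(1+4B/\sqrt\delta)^{D(2\mu+1)}=(2\mu/\varepsilon)^{O(\mu^2)}$$
balls of radius $\sqrt\delta$. Split the class by assigning each $\bar p$ to one of these balls. Doing so for every class gives the stated number of clusters.

If $\bar p$ is assigned to the ball centered at the trajectory $z$, then for $\tau\in T$, (a) gives
$$\|p(\tau)-z(\tau)\|^2=\operatorname{dist}(p(\tau),A)^2+\|\bar p(\tau)-z(\tau)\|^2\le(1+2\delta)\rho(\tau)^2 .$$
Thus $\|p-z\|_T\le1+\delta$. By Lemma 3.1, $\|p-z\|_{\mathbb R}\le(1+\delta)^2\le1+\varepsilon$. □

Theorems 2.3 and 3.5 together give our main result.

**Theorem 3.6.** *For fixed $\mu\ge1$ and fixed $1<c<\sqrt{1+1/\mu}$, we have $M_\mu(k,c)=\Theta(k^{2\mu+1})$.*

## 4. Clustering the Clusters

**Definition 4.1.** A partition of $P$ is *$c$-mergeable* if, for every $t$, its parts can be merged into at most $k$ groups $X$, each with $\mathrm r(X[t])\le c\,r_{\rm opt}(t)$.

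A static clustering of ratio $\varepsilon/2$ is $(1+\varepsilon)$-mergeable: send each cluster to the optimal center of any one of its points. So in fixed dimension $O((k/\varepsilon^d)^{\mu+1})$ parts suffice, by [H]. In high dimensions, the exponent of $k$ must depend on $\varepsilon$.

**Lemma 4.2.** *Let $n=\lfloor k/2\rfloor$ and $0<\varepsilon\le1/5$. Let $s$ be an integer with $1\le s<n$ and $s\le1/(25\varepsilon^2)$. There is a set of linearly moving points in $\mathbb{R}^{n+1}$ for which every $(1+\varepsilon)$-mergeable partition has at least $\binom ns$ parts.*

*Proof.* Let $\alpha=1/\sqrt s\ge5\varepsilon$. For each $s$-element set $S\subseteq\{1,\dots,n\}$, define the unit vector $x_S=\alpha\sum_{i\in S}e_i\in\mathbb{R}^n$. Each index $j$ has two *sites*, $(1+\alpha)e_j$ and $-e_j$. Their squared distances from $x_S$ are as follows.

| | $(1+\alpha)e_j$ | $-e_j$ |
|---|---|---|
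| $j\in S$ | $2-\alpha^2$ | $2+2\alpha$ |
| $j\notin S$ | $2+2\alpha+\alpha^2$ | $2$ |

Let $f$ be the site of $j$ that is farther from $x_S$, and put
$$y_{j,S}=f+\sqrt2\,\frac{f-x_S}{\|f-x_S\|}.$$

Say that two points *conflict* if their distance exceeds $2\sqrt2(1+\varepsilon)$. This threshold is less than $4$. We need two kinds of conflicts.

(i) The points $x_S$ and $y_{j,S}$ conflict. Their distance is at least $\sqrt2(1+\sqrt{1+\alpha})$, and $1+\alpha>(1+2\varepsilon)^2$.

(ii) If $j\in S\setminus S'$, then $y_{j,S}$ and $y_{j,S'}$ conflict. Indeed, the $j$th coordinate of $f-x_S$ is $-(1+\alpha)$ in the first row of the table and $1+\alpha$ in the second. In both rows $\|f-x_S\|\le\sqrt2(1+\alpha)$. So the $j$th coordinate of $y_{j,S}$ is at most $-2$, and that of $y_{j,S'}$ is at least $2$.

Call the last coordinate of $\mathbb{R}^{n+1}$ the *height*. Let $P$ consist of the stationary points $(x_S,0)$ and the moving points $(y_{i,S},4(t-i))$, for all $i$ and $S$. If $k$ is odd, add one stationary point at height $4n$.

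At a time $j\in\{1,\dots,n\}$, the moving points form $n$ layers, with heights $4$ apart. Layer $j$ is at height $0$, where it is joined by the points $x_S$. Each layer is covered by the two balls of radius $\sqrt2$ around its sites, and by the table this includes the points $x_S$. One more ball covers the extra point, if present. Hence $r_{\rm opt}(j)\le\sqrt2$.

Now consider at most $k$ groups of radius at most $(1+\varepsilon)\sqrt2$ at this time. No group meets two layers, and the extra point is alone. By (ii), every layer needs at least two groups, so it gets exactly two. If $j\in S\setminus S'$, then consecutive points of the sequence
$$x_S,\quad y_{j,S},\quad y_{j,S'},\quad x_{S'}$$
conflict, so they alternate between the two groups of layer $j$. Thus $x_S$ and $x_{S'}$ lie in different groups, and hence in different parts. Such a $j$ exists whenever $S\ne S'$. □

For the matching upper bound we use a known covering estimate for linear functions (see [Z]). We include its proof, which is the perceptron argument.

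**Lemma 4.3.** *Let $\phi_1,\dots,\phi_N$ be vectors of norm at most $1$ in a Euclidean space, and let $\delta>0$. The unit ball can be partitioned into at most $(2N+1)^{1/\delta^2}$ sets, on each of which every function $\langle\cdot,\phi_i\rangle$ varies by at most $2\delta$.*

*Proof.* Given $x$ in the ball, start from $z=0$. While some $i$ has $|\langle x-z,\phi_i\rangle|>\delta$, add $\pm\delta\phi_i$ to $z$, using the sign of that inner product. Each step reduces $\|x-z\|^2$ by more than $\delta^2$, so there are at most $1/\delta^2$ steps. Partition the ball according to the final $z$. □

**Lemma 4.4.** *For fixed $\mu$ and $0<\varepsilon\le1/2$, every $P$ in Euclidean space of any dimension has a $(1+\varepsilon)$-mergeable partition with $(k/\varepsilon)^{O(1/\varepsilon^2)}$ parts.*

*Proof.* All constants below depend only on $\mu$. Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$.

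Apply Lemma 3.1 with parameter $1$, and take the common refinement of the optimal clusterings at the resulting times. It has $k^{O(1)}$ *cells*. Choose a representative in each cell, and let $a_p$ be the representative of $p$. Then $\|p-a_p\|_{\mathbb R}\le4$.

Put $u(t)=v(t)/\rho(t)$, so that $\|u(t)\|\le1$, and fix orthonormal coordinates in $W$. For a trajectory $g$, let $[g]$ be the $d\times D$ matrix whose rows are its coordinate polynomials. Then $[g]u(t)=g(t)/\rho(t)$. The operator norm of $[g]$ is at most $\sqrt D\|g\|_{\mathbb R}$, so $G_p=[p-a_p]$ has Frobenius norm at most $4D$.

*Choosing the times.* For each pair $a,b$ of representatives, choose an orthonormal basis of the image of $[a-b]$. The coordinates of $[a-b]u$ in this basis are at most $D$ linear functions of $u\in W$. Take all these functions, together with the $D$ coordinates of $u$. For each of them, form the hyperplanes on which it equals an integer multiple of $\delta$ in $[-13,13]$. This arrangement in $W$ has $(k/\varepsilon)^{O(1)}$ relatively open faces. For each face met by the curve $u$, choose one time at which it is met. Let $Z$ be the set of these times.

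Suppose $u(t)$ lies in the face of $u(\tau)$, where $\tau\in Z$. We claim that every nonempty $X\subseteq P$ with $\mathrm r(X[\tau])\le2\rho(\tau)$ satisfies
$$\frac{\mathrm r(X[t])}{\rho(t)}\le\frac{\mathrm r(X[\tau])}{\rho(\tau)}+O(\delta).\tag{3}$$
Indeed, for $p,q\in X$ we have $\|[a_p-a_q]u(\tau)\|\le4+4+4=12$. Each chosen coordinate of this vector therefore changes by at most $\delta$ when $\tau$ is replaced by $t$. Also, $\|u(t)-u(\tau)\|\le\sqrt D\delta$. Since $[p-q]=G_p+[a_p-a_q]-G_q$, the vector $(p-q)/\rho$ changes by $O(\delta)$. Fixing $q$ and letting $p$ range over $X$ gives (3).

*Splitting the cells.* Fix a cell with representative $a$. For $\tau\in Z$ and $\xi\in C_\tau$, put $y=(\xi-a(\tau))/\rho(\tau)$. Call the pair $(\tau,\xi)$ *relevant* if $\|y\|\le5$. There are at most $k|Z|$ relevant pairs. For $p$ in the cell,
$$\frac{\|p(\tau)-\xi\|^2}{\rho(\tau)^2}=u(\tau)^{\top}G_p^{\top}G_p\,u(\tau)-2\bigl\langle G_p,\ y\,u(\tau)^{\top}\bigr\rangle+\|y\|^2,\tag{4}$$
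where matrices carry the Frobenius inner product.

Split the cell into $\varepsilon^{-O(1)}$ sets, on each of which the entries of the $D\times D$ matrix $G_p^{\top}G_p$ vary by at most $\delta$. Split further by Lemma 4.3, applied to the points $G_p/(4D)$ and the vectors $y\,u(\tau)^{\top}/5$ of the relevant pairs. On each resulting part, (4) varies by $O(\delta)$ for every relevant pair. Over all cells, there are $(k/\varepsilon)^{O(1/\varepsilon^2)}$ parts.

*Merging.* Given $t$, let $\tau\in Z$ be the time chosen for the face of $u(t)$. From each part pick a point $p$, and send the part to $\xi=\xi_\tau(p)$. The pair $(\tau,\xi)$ is relevant, as $\|y\|\le1+4$. So at time $\tau$ the whole part is within $(1+O(\delta))\rho(\tau)$ of $\xi$. This gives at most $k$ groups. By (3), each has radius at most $(1+O(\delta))\rho(t)\le(1+\varepsilon)\rho(t)$ at time $t$. □

**Theorem 4.5.** *Fix $\mu\ge1$. For $0<\varepsilon\le1/5$ and $k\ge\varepsilon^{-3}$, the worst-case size of a smallest $(1+\varepsilon)$-mergeable partition, over Euclidean spaces of all dimensions, is $k^{\Theta(1/\varepsilon^2)}$.*

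*Proof.* The upper bound is Lemma 4.4. For the lower bound, take $s=\lfloor1/(25\varepsilon^2)\rfloor$ in Lemma 4.2. Then $s\ge1/(50\varepsilon^2)$ and $n/s\ge k^{1/3}$. Hence $\binom ns\ge(n/s)^s\ge k^{1/(150\varepsilon^2)}$. □

## 5. Other Norms

We return to static clustering. Theorem 3.5 uses the fact that squared Euclidean distances are polynomials. Over arbitrary norms, no exponent independent of $\varepsilon$ is possible.

**Theorem 5.1.** *Let $0<\varepsilon\le1/2$. For any norm on $\mathbb{R}^d$, every $P$ has a static clustering of ratio $1+\varepsilon$ with $k^{O(\mu^{5/4}/\sqrt\varepsilon)}$ clusters. For the maximum norm in a suitable dimension, some $P$ requires $k^m$ clusters, where $m=\lfloor(\mu+1)/\sqrt{2\varepsilon}\rfloor$.*

*Proof.* For the upper bound, apply Lemma 3.1 with $\delta=\varepsilon$, and take the common refinement of the optimal clusterings at the times of $T$.

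For the lower bound, note that $m\ge D$. We claim that on the $m$-grid,
$$|\kappa(\theta_j-\theta_i)|\le1-\frac{D^2}{2m^2}\le1-\varepsilon\qquad(i\ne j).$$
Since $|\kappa|$ is even and has period $\pi$, it suffices to consider $\pi/m\le\theta\le\pi/2$. If $\theta\ge\pi/D$, then $|\kappa(\theta)|\le1/(D\sin\theta)\le1/2$, which is enough. Otherwise $\kappa(\theta)\ge0$, and the inequality $\cos y\le1-2y^2/\pi^2$ for $|y|\le\pi$ gives
$$\kappa(\theta)=\frac1D\sum_{l=0}^\mu\cos((\mu-2l)\theta)\le1-\frac{2\theta^2}{\pi^2}\cdot\frac{D^2-1}3\le1-\frac{D^2}{2m^2}.$$

Now use the points (1) with this $m$, taking $w_1,\dots,w_k$ to be distinct vectors in $\{-1,1\}^{\lceil\log_2k\rceil}$. At time $\theta_j$, the centers used in Theorem 2.3 show that $r_{\rm opt}\le1-\varepsilon$. Two points with different $j$th labels are then at distance at least $2$. Since $(1+\varepsilon)(1-\varepsilon)<1$, they cannot share a cluster. So all $k^m$ points lie in different clusters. □

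## 6. Conclusions

For ratios slightly above $1$, the dependence on the Euclidean dimension can be removed from static clustering. The price is that the exponent of $k$ rises from $\mu+1$ to exactly $2\mu+1$. The exponent no longer stays bounded as $\varepsilon\to0$ if we require mergeability or allow arbitrary norms.

Several questions remain. We have not determined $M_\mu(k,c)$ for all larger ratios, nor whether its exponent drops as soon as $c$ exceeds $\sqrt{1+1/\mu}$. For fixed $k$ and $\mu$, Theorems 2.5 and 3.5 show that $M_\mu(k,1+\varepsilon)$ grows polynomially in $1/\varepsilon$, but they leave the degree open. Finally, we do not know whether $k^{2\mu+1}$ clusters are necessary for $k$-means.
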